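\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{{\tt i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\teta}{\widetilde{\eta}}

\title{The Backward Error of an Overestimated Distance to Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
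Lu, Su and Bai showed that when the distance to instability (DTI) of a stable
matrix is underestimated, the backward error of the estimate equals its forward
error. Many DTI algorithms, including theirs, return overestimates. We determine
the worst case for these. Among complex $n\times n$ matrices with spectral norm
$1$ and DTI $b>0$, the largest backward error of an estimate $\hb\in(b,1]$ is
$(\hb^{\alpha}-b^{\alpha})/(2^{\alpha}-b^{\alpha})$, where $\alpha=2/(n+1)$, up
to factors independent of $n$, $b$ and $\hb$. In particular, a forward error $u$
implies a backward error of at most $4u^{2/(n+1)}$, and the exponent is optimal.
A perturbation achieving the upper bound is constructed from one Riccati equation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix $A\in\C^{n\times n}$ is \emph{stable} if its eigenvalues have negative
real parts. Its \emph{distance to instability} (DTI) is
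\[
\beta(A)=\min\{\|E\| \mid E\in\C^{n\times n},\ A+E \mbox{ is not stable}\},
\]
where $\|\cdot\|$ is the spectral norm. For stable $A$ we have \cite{VanLoan}
\begin{equation}\label{eq:sigma}
\beta(A)=\min_{\mu\in\R}\sigma_{\min}(A-\mu\ii I),\qquad \ii=\sqrt{-1}.
\end{equation}
Lu, Su and Bai \cite{LSB2} compute $\beta(A)$ by a Rayleigh quotient iteration
for the 2D eigenvalue problem of \cite{LSB1}. While looking for a stopping
criterion, they consider the backward error of an estimate $\hbeta$,
\begin{equation}\label{eq:eta}
\teta(A,\hbeta)=\inf\big\{\|E\|/\|A\| \ \big|\ \beta(A+E)=\hbeta\big\}.
\end{equation}
They prove that $\teta=(\beta(A)-\hbeta)/\|A\|$ if $\hbeta<\beta(A)$
\cite[Proposition~5.2]{LSB2}, and then turn to the backward error of a whole
2D-eigentriplet. However, a positive 2D-eigenvalue component $\lambda$ of their
problem is an \emph{upper} bound of $\beta(A)$, and so is any value of the
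objective function in \eqref{eq:sigma}. This raises the following question.
\begin{quote}
If $\hbeta$ is slightly larger than $\beta(A)$, is it the exact DTI of a matrix
near $A$, and how near?
\end{quote}

The two cases are of different natures. To lower the DTI it is enough to
lower the objective function at one point $\mu$. To raise it, one must raise the
function near all of its minimizers at once and keep the matrix stable. The
obvious perturbations do this poorly. Scaling $A$ gives
$\teta\le\hbeta/\beta(A)-1$, which is useless when $\beta(A)$ is comparable with
the error. For the nilpotent Jordan block $N$ of order $n$ we have
$\beta(N-sI)\le s^n$, so a shift must be as large as $\hbeta^{1/n}$.

In this paper, we answer the question in the worst case, up to absolute
constants. For $0<b<\hb\le1$ let
\begin{equation}\label{eq:Theta}
\Theta_n(b,\hb)=\frac{\hb^{\alpha}-b^{\alpha}}{2^{\alpha}-b^{\alpha}},
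\qquad \alpha=\frac{2}{n+1}.
\end{equation}
Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that there is
an absolute constant $c>0$ such that, for all $n\ge1$ and $0<b<\hb\le1$,
\begin{equation}\label{eq:main}
c\,\Theta_n(b,\hb)\ \le\
\sup\big\{\teta(A,\hb)\ \big|\ A\in\C^{n\times n},\ \|A\|=1,\ \beta(A)=b\big\}
\ \le\ 4\,\Theta_n(b,\hb).
\end{equation}
In the same range, this yields the bounds
\[
\teta\le4(\hb-b)^{2/(n+1)}
\qquad\mbox{and}\qquad
\teta\le4\,\frac{\log(\hb/b)}{\log(2/b)} .
\]
The exponent in the first is optimal for every $n$. The second is the best
dimension-free bound up to a constant. We also show that at a fixed matrix on the
boundary of the stable set, the exponent is exactly $2/(m+1)$, where $m$ is the
order of the largest Jordan block with an imaginary eigenvalue.

The closest earlier work, besides \cite{LSB2}, is that of Burke and Overton
\cite{BO}. They characterize the directions in which a nonderogatory matrix with
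imaginary eigenvalues can be perturbed into the stable set. Their conditions on
the trace and on the sum of the subdiagonal entries are the qualitative form of
the trace estimates that we use, but they concern stability and not the size of
the DTI. Burke, Lewis and Overton \cite{BLO} study the local regularity of the
related pseudospectral abscissa, and Mengi \cite{Mengi} gives algorithms for
maximizing the DTI over a family of matrices. Algorithms for the nearest stable
matrix are given in \cite{GS,NP}; see \cite{NPsurvey} for a recent survey of
nearness problems. Since $\beta$ is semialgebraic, the {\L}ojasiewicz inequality
\cite{BCR} gives a H\"older bound for each fixed $n$ and $\hb$, with an unspecified
exponent and constant. We know of no earlier result that identifies the exponent,
or that gives a bound of this kind uniformly in the level $\hb$.

The paper is arranged as follows. Section~\ref{sec:form} introduces a weighted
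Schur form. Section~\ref{sec:upper} uses it to prove the upper bound in
\eqref{eq:main}, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:apps} treats defective imaginary eigenvalues and stopping
criteria. Two examples are in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes.

\section{Weighted Schur form}\label{sec:form}

In this section, we fix some notation and then describe the matrices whose DTI
is at least a given number.

The function $\beta$ is $1$-Lipschitz and positively homogeneous, and it vanishes
on matrices that are not stable. It is invariant under unitary similarity and
under shifts $A\mapsto A+\mu\ii I$ with $\mu\in\R$. By \eqref{eq:sigma},
$\beta(A\oplus B)=\min\{\beta(A),\beta(B)\}$ and
$\beta(SAS^{-1})\ge\beta(A)/(\|S\|\|S^{-1}\|)$. For $\hbeta>0$, define
\[
d(A,\hbeta)=\min\{\|E\| \mid \beta(A+E)\ge\hbeta\}.
\]
If $\hbeta>\beta(A)$, then by continuity every minimizer satisfies
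$\beta(A+E)=\hbeta$. Hence, in this case,
\begin{equation}\label{eq:d}
\|A\|\,\teta(A,\hbeta)=d(A,\hbeta)\ge\hbeta-\beta(A).
\end{equation}
Moreover, $d(tA+\mu\ii I,t\hbeta)=t\,d(A,\hbeta)$ for $t>0$ and $\mu\in\R$.

For a vector $r=(r_0,r_1,\dots,r_n)$ of positive weights, write
\[
\pi_{ij}(r)=r_ir_{i+1}\cdots r_{j-1}\quad(0\le i<j\le n+1),\qquad \pi_{ii}(r)=1.
\]

\begin{definition}\label{def:form}
A matrix $T=(t_{ij})\in\C^{n\times n}$ is \emph{$r$-triangular} if
\begin{equation}\label{eq:form}
t_{ji}=-\pi_{ij}(r)\,\overline{t_{ij}}\quad(i<j)
\qquad\mbox{and}\qquad
\re t_{ii}=-\pi_{0i}(r)-\pi_{i,n+1}(r).
\end{equation}
\end{definition}

The strictly upper triangular part of $T$ and the imaginary part of its diagonal
are unconstrained. As $r\to0$, we obtain a Schur form with imaginary eigenvalues.

We need the following form of the bounded real lemma; see \cite{HP} and
\cite[Chapter~13]{ZDG}.

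\begin{lemma}\label{lem:riccati}
If $0<\gamma<\beta(A)$, then the Riccati equation
\begin{equation}\label{eq:riccati}
A^HP+PA+\gamma(P^2+I)=0
\end{equation}
has a Hermitian solution $P$, which can be taken real if $A$ is real.
\end{lemma}

The next theorem is equation \eqref{eq:riccati} written in an eigenbasis of $P$.
Parametrizing systems through a diagonal Riccati solution is the idea of balanced
canonical forms \cite{Ober}. It is also related to the parametrizations of stable
matrices in \cite{GS,NP}. What matters here is the choice of the weights as
coordinates.

\begin{theorem}\label{thm:form}
\begin{itemize}
\item[(a)] If $T$ is $r$-triangular, then $\beta(T)\ge2\sqrt{r_0r_1\cdots r_n}$.
\item[(b)] Let $\|A\|\le1$ and $0<\gamma\le\beta(A)$. Then there are a unitary
$Q$ and $r\in(0,1]^{n+1}$ such that $2\sqrt{r_0r_1\cdots r_n}=\gamma$ and $Q^HAQ$
is $r$-triangular. If $A$ is real, $Q$ can be taken real.
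\end{itemize}
\end{theorem}

\begin{proof}
Positive numbers $\gamma,p_1,\dots,p_n$ correspond bijectively to weight vectors
$r$ through
\begin{equation}\label{eq:weights}
r_0=\frac{\gamma}{2p_1},\qquad r_k=\frac{p_k}{p_{k+1}}\quad(1\le k<n),\qquad
r_n=\frac{\gamma p_n}{2}.
\end{equation}
Under this correspondence $r_0\cdots r_n=\gamma^2/4$, and for $1\le i\le j\le n$,
\[
\pi_{ij}(r)=\frac{p_i}{p_j},\qquad \pi_{0i}(r)=\frac{\gamma}{2p_i},\qquad
\pi_{i,n+1}(r)=\frac{\gamma p_i}{2}.
\]
Comparing entries, we see that \eqref{eq:form} is equivalent to
$T^HP+PT+\gamma(P^2+I)=0$ with $P=\diag(p_1,\dots,p_n)$.

For (a), Lyapunov's theorem shows that $T$ is stable. For a unit vector $x$ and
$\mu\in\R$,
\[
2\|Px\|\,\|(T-\mu\ii I)x\|\ge-2\re x^HP(T-\mu\ii I)x
=\gamma(\|Px\|^2+1)\ge2\gamma\|Px\|.
\]
Thus $\beta(T)\ge\gamma$ by \eqref{eq:sigma}.

For (b), first let $\gamma<\beta(A)$ and take $P$ from Lemma~\ref{lem:riccati}.
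It is positive definite by Lyapunov's theorem. If $Px=px$ and $\|x\|=1$, then
\eqref{eq:riccati} gives $\frac{\gamma}{2}(p+p^{-1})=-\re x^HAx\le1$. So the
eigenvalues of $P$ lie in $[\gamma/2,2/\gamma]$. By compactness, such a solution
also exists for $\gamma=\beta(A)$. Write $Q^HPQ=\diag(p_1,\dots,p_n)$ with
$p_1\le\dots\le p_n$. The weights \eqref{eq:weights} then lie in $(0,1]$, and
$Q^HAQ$ is $r$-triangular.
\end{proof}

Theorem~\ref{thm:form} explains the exponent in \eqref{eq:Theta}. The number
$(\beta(A)/2)^{2/(n+1)}$ is the geometric mean of $n+1$ weights. We show next
that all the weights can be raised together at a cost independent of $n$.

\section{Upper bound of the backward error}\label{sec:upper}

The following theorem, applied with $b=\beta(A)$ and combined with \eqref{eq:d},
gives the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Let $A\in\C^{n\times n}$, $\|A\|\le1$, $0<b\le\beta(A)$ and $b<\hb\le1$. Then
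there is a matrix $E$, real if $A$ is real, such that
\[
\beta(A+E)\ge\hb\qquad\mbox{and}\qquad\|E\|\le4\,\Theta_n(b,\hb).
\]
\end{theorem}

\begin{proof}
Let $\theta=\Theta_n(b,\hb)\in(0,1)$. If $\theta>1/2$, take $E=-\hb I-A$, which
has norm at most $2<4\theta$. Now let $\theta\le1/2$. By
Theorem~\ref{thm:form}(b) with $\gamma=b$, the matrix $T=Q^HAQ$ is $r$-triangular,
where $r\in(0,1]^{n+1}$ has geometric mean $(b/2)^\alpha$. Define
\begin{equation}\label{eq:s}
s_k=(1-\theta)r_k+\theta\in(0,1],\qquad k=0,1,\dots,n.
\end{equation}
Let $\widehat T$ be the $s$-triangular matrix that has the same strictly upper
triangular part as $T$ and the same imaginary part of the diagonal. Put
$E=Q(\widehat T-T)Q^H$.

Since the geometric mean is concave,
\[
(s_0s_1\cdots s_n)^{1/(n+1)}\ge(1-\theta)(b/2)^\alpha+\theta=(\hb/2)^\alpha .
\]
Thus $\beta(A+E)=\beta(\widehat T)\ge\hb$ by Theorem~\ref{thm:form}(a).

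It remains to bound $\widehat T-T=D+L$, where $D$ is diagonal and $L$ is strictly
lower triangular. For $0\le i<j\le n+1$, telescoping gives
\begin{equation}\label{eq:telescope}
\pi_{ij}(s)-\pi_{ij}(r)=\theta\sum_{k=i}^{j-1}\pi_{ik}(r)\,(1-r_k)\,\pi_{k+1,j}(s).
\end{equation}
Since $1-s_k=(1-\theta)(1-r_k)$, two more telescoping sums give
\begin{equation}\label{eq:sums}
\sum_{k=i}^{j-1}\pi_{ik}(r)(1-r_k)=1-\pi_{ij}(r)\le1,\qquad
\sum_{k=i}^{j-1}(1-r_k)\pi_{k+1,j}(s)=\frac{1-\pi_{ij}(s)}{1-\theta}\le\frac1{1-\theta}.
\end{equation}
All the products $\pi$ lie in $(0,1]$. Hence the quantity \eqref{eq:telescope}
lies in $[0,\theta]$, and $\|D\|\le2\theta$.

For $L$ we use the usual factorization bound for a Schur multiplier. For
$1\le k\le n-1$, define $n\times n$ diagonal matrices $X_k$ and $Y_k$ by
\[
(X_k)_{ii}=\begin{cases}\sqrt{1-r_k}\,\pi_{ik}(r),& i\le k,\\ 0,& i>k,\end{cases}
\qquad
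(Y_k)_{jj}=\begin{cases}0,& j\le k,\\ \sqrt{1-r_k}\,\pi_{k+1,j}(s),& j>k.\end{cases}
\]
By \eqref{eq:form} and \eqref{eq:telescope}, $L=-\theta\sum_kY_kT^HX_k$. By
\eqref{eq:sums} and $\pi^2\le\pi$, we have $\|\sum_kX_k^2\|\le1$ and
$\|\sum_kY_k^2\|\le(1-\theta)^{-1}\le2$. The Cauchy--Schwarz inequality gives
\[
\|L\|\le\theta\,\Big\|\sum_kY_k^2\Big\|^{1/2}\,\|T\|\,\Big\|\sum_kX_k^2\Big\|^{1/2}
\le\sqrt2\,\theta .
\]
Therefore $\|E\|\le(2+\sqrt2)\theta$. If $A$ is real, so are $Q$, $T$,
$\widehat T$ and $E$.
\end{proof}

The next corollary records two simpler bounds.

\begin{corollary}\label{cor:upper}
Let $A\in\C^{n\times n}$ be stable and $\beta(A)<\hbeta\le\|A\|$. Then
\begin{equation}\label{eq:cor}
\teta(A,\hbeta)\le4\left(\frac{\hbeta-\beta(A)}{\|A\|}\right)^{2/(n+1)}
\qquad\mbox{and}\qquad
\teta(A,\hbeta)\le4\,\frac{\log(\hbeta/\beta(A))}{\log(2\|A\|/\beta(A))}.
\end{equation}
\end{corollary}

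\begin{proof}
Let $b=\beta(A)/\|A\|$ and $\hb=\hbeta/\|A\|$, so that $\teta\le4\Theta_n(b,\hb)$.
Put $x=b/2$, $y=\hb/2$ and $t=(y-x)/(1-x)\le\hb-b$. Then $y+xt=x+t$ and
$xt\le\min\{x,t\}$. Since $z\mapsto z^\alpha$ is concave,
$y^\alpha+(xt)^\alpha\le x^\alpha+t^\alpha$. This says that
$\Theta_n(b,\hb)\le t^\alpha$, and proves the first bound.

The function $z\mapsto e^{\alpha z}-1$ is convex and vanishes at $0$. Hence
\begin{equation}\label{eq:log}
\Theta_n(b,\hb)=\frac{(\hb/b)^\alpha-1}{(2/b)^\alpha-1}
\le\frac{\log(\hb/b)}{\log(2/b)},
\end{equation}
which proves the second bound.
\end{proof}

\subsection{Algorithm outline}

Algorithm~\ref{alg} collects the steps in the proof of Theorem~\ref{thm:upper}.

\begin{algorithm}[htbp]
\caption{Raising the DTI}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$ with $\|A\|\le1$, a lower bound $b\in(0,\beta(A)]$, and a target $\hb\in(b,1]$.
\ENSURE $E$ with $\beta(A+E)\ge\hb$ and $\|E\|\le4\Theta_n(b,\hb)$.
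\STATE set $\theta=\Theta_n(b,\hb)$; if $\theta>1/2$, return $E=-\hb I-A$.
\STATE solve \eqref{eq:riccati} with $\gamma=b$ for a Hermitian $P$.
\STATE compute $P=Q\diag(p_1,\dots,p_n)Q^H$ with $p_1\le\dots\le p_n$, and $T=Q^HAQ$.
\STATE form $r$ by \eqref{eq:weights} and $s$ by \eqref{eq:s}.
\STATE obtain $\widehat T$ from $T$ by imposing \eqref{eq:form} with $s$ in place of $r$.
\RETURN $E=Q(\widehat T-T)Q^H$.
\end{algorithmic}
\end{algorithm}

We make two remarks.
\begin{enumerate}
\item The exact DTI is not needed. The Hamiltonian matrix of \eqref{eq:riccati}
is, up to a change of signs, the one in Byers' test \cite{Byers} for the
inequality $\gamma<\beta(A)$. Any lower bound accepted by that test can serve as $b$.
\item The guarantee is for exact arithmetic. The condition number of $P$ can be
large, and we do not analyze rounding errors.
\end{enumerate}

\section{Lower bound of the backward error}\label{sec:lower}

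In this section, we show that Theorem~\ref{thm:upper} is sharp for every value of
its three parameters.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge1$
and $0<b<\hb\le1$, there is $A\in\C^{n\times n}$ with $\|A\|=1$, $\beta(A)=b$ and
$\teta(A,\hb)\ge c\,\Theta_n(b,\hb)$.
\end{theorem}

Letting $b\to0$ shows that the exponent in the first bound of \eqref{eq:cor}
cannot be increased. Letting $n\to\infty$ turns \eqref{eq:log} into an equality,
so the second bound is sharp up to a constant among bounds independent of $n$.

The matrices are derived from the $m\times m$ tridiagonal family
\begin{equation}\label{eq:Tdelta}
T_\delta=N-\delta N^T-\diag\big(\delta^j+\delta^{m+1-j}\big)_{j=1}^m,
\qquad 0\le\delta\le1,
\end{equation}
where $N$ has ones on the superdiagonal and zeros elsewhere. For $\delta>0$ this
matrix is $(\delta,\dots,\delta)$-triangular. Thus
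\begin{equation}\label{eq:Tlower}
\|T_\delta-N\|\le3\delta\qquad\mbox{and}\qquad\beta(T_\delta)\ge2\delta^{(m+1)/2}.
\end{equation}
We need a matching upper bound on the DTI of all matrices near $T_\delta$. The
bound may lose a constant factor, but no factor that grows with $m$.

\subsection{An inequality for stable polynomials}

The proof of the next lemma uses two classical facts.
\begin{itemize}
\item[(F1)] Let $\varrho(x)=\frac1{2\pi}\sqrt{4-x^2}$ and
$U(\zeta)=\int_{-2}^2\log|x-\zeta|\,\varrho(x)\,dx$. Then
$U(\xi)\le\xi^2/4-1/2$ for all real $\xi$ \cite[Chapter~IV]{ST}.
\item[(F2)] (Hermite--Biehler.) If a polynomial has all its zeros in the open
upper half-plane, then its real and imaginary parts have real, simple and strictly
interlacing zeros \cite[Chapter~6]{RS}.
\end{itemize}

\begin{lemma}\label{lem:poly}
Let $p$ be a monic polynomial of degree $m\ge1$ with zeros $-a_j+\omega_j\ii$,
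where $a_j>0$ and $\omega_j\in\R$. Let $S=\sum_j(4a_j+\omega_j^2)$. Then for
$0<h\le10^{-3}$,
\begin{equation}\label{eq:poly}
\min_{-1/4\le\mu\le1/4}|p(\mu\ii)|\le h^{(m+1)/2}\exp\Big(\frac{S}{4h}-\frac m2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\sum_ja_j$, $\zeta_j=\omega_j+a_j\ii$ and $f(x)=\prod_j(x-\zeta_j)$. Then
$|p(\mu\ii)|=|f(\mu)|$ for real $\mu$. We distinguish three cases.

\emph{Case I: $a\ge1$.} Since $\varrho\le1/\pi$, for $\xi\in\R$ and $y>0$ we have
\[
U(\xi+y\ii)-U(\xi)\le\frac1{2\pi}\int_\R\log\Big(1+\frac{y^2}{t^2}\Big)dt=y .
\]
Averaging $\log|f(\sqrt h\,x)|$ against $\varrho$ and using (F1), we get
\[
\min_{|\mu|\le2\sqrt h}\log|f(\mu)|
\le\frac m2\log h+\frac1{4h}\sum_j\omega_j^2-\frac m2+\frac a{\sqrt h}.
\]
Here $2\sqrt h<1/4$. Also $a(h^{-1}-h^{-1/2})\ge h^{-1/2}-1\ge\log h^{-1/2}$, that is,
$a/\sqrt h\le a/h+\frac12\log h$. This proves \eqref{eq:poly}.

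\emph{Case II: $a<1$ and all $|\omega_j|\le1/4$.} In this case $|f|$ attains its
minimum over $\R$ in $[-1/4,1/4]$. Write $f=q-\ii\,a\,w$, where $q$ and $w$ are
real monic polynomials of degrees $m$ and $m-1$. By (F2), $q$ has distinct real
zeros $x_1,\dots,x_m$, and the residues $\sigma_j=w(x_j)/q'(x_j)$ of $w/q$ are
positive. Their sum is $1$.

Apply the Lanczos process to $\diag(x_1,\dots,x_m)$ with the starting vector
$(\sqrt{\sigma_j})_j$. It produces a real symmetric tridiagonal matrix $J$ with
off-diagonal entries $\tau_1,\dots,\tau_{m-1}>0$, eigenvalues $x_j$, and
orthonormal eigenvectors $v_j$ with $v_j(1)^2=\sigma_j$. Let
$\tau=\tau_1\cdots\tau_{m-1}$. The $(1,m)$ entry of $(xI-J)^{-1}$ is $\tau/q(x)$.
Taking residues gives $v_j(1)v_j(m)q'(x_j)=\tau$, and hence
\[
v_j(m)\,w(x_j)=v_j(1)\,\tau .
\]
Since $\sum_jv_j(1)^2=\sum_jv_j(m)^2$, some $j$ has $|v_j(m)|\ge|v_j(1)|>0$. For
this $j$,
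\[
|f(x_j)|=a|w(x_j)|\le a\tau .
\]
Comparing the coefficients of $x^{m-1}$ and $x^{m-2}$ in $f$ and $q$, we find
$\sum_jx_j^2=a^2+\re\sum_j\zeta_j^2$. Thus
\[
2\sum_k\tau_k^2\le\tr J^2=\sum_jx_j^2\le a+\sum_j\omega_j^2 .
\]
The inequality $y\le e^{y-1}$ gives
\[
\tau_k\le\sqrt h\,\exp\Big(\frac{\tau_k^2}{2h}-\frac12\Big)
\qquad\mbox{and}\qquad
a\le\frac{4h}3\exp\Big(\frac{3a}{4h}-1\Big).
\]
Multiplying these bounds shows that $a\tau$ is at most $\frac43e^{-1/2}<1$ times
the right-hand side of \eqref{eq:poly}.

\emph{Case III: $a<1$ and exactly $l\ge1$ zeros have $|\omega_j|>1/4$.} For each
such zero and all $|\mu|\le1/4$,
\[
|\mu-\zeta_j|\le\tfrac14+|\omega_j|+1\le6|\omega_j|
\le h\exp\Big(\frac{\omega_j^2}{4h}-\frac12\Big).
\]
The last step holds because $t^{-1}e^{t^2/(4h)}$ increases for $t\ge1/4$, and
$he^{1/(64h)}>6000$ for $h\le10^{-3}$. If $l=m$, multiply these bounds and use
$h^m\le h^{(m+1)/2}$. If $l<m$, apply Case II to the product of the other $m-l$
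factors, and use $h^lh^{(m-l+1)/2}\le h^{(m+1)/2}$.
\end{proof}

\subsection{The DTI near $T_\delta$}

\begin{proposition}\label{prop:T}
Let $m\ge1$, $\delta>0$ and $E\in\C^{m\times m}$ satisfy $\delta+5\|E\|\le10^{-3}$.
Then
\[
\beta(T_\delta+E)\le e^4\,(\delta+5\|E\|)^{(m+1)/2}.
\]
\end{proposition}

\begin{proof}
Write $\epsilon=\|E\|$, $h=\delta+5\epsilon$ and $B=T_\delta+E$. We may assume that
$B$ is stable. Let $p$ be its characteristic polynomial, with the notation of
Lemma~\ref{lem:poly}. Both $\|T_\delta\|$ and $\|B\|$ are at most $3/2$. By
\eqref{eq:Tdelta},
\[
\sum_ja_j=-\re\tr B\le3\delta+m\epsilon,\qquad
-\re\tr B^2\le-\tr T_\delta^2+3m\epsilon\le2(m-1)\delta+3m\epsilon .
\]
Since $\sum_j\omega_j^2=\sum_ja_j^2-\re\tr B^2$ and $a_j\le2$, we obtain
\[
S\le6(3\delta+m\epsilon)+2(m-1)\delta+3m\epsilon\le16h+2mh-m\epsilon .
\]
By Lemma~\ref{lem:poly}, there is $\mu\in[-1/4,1/4]$ with
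\begin{equation}\label{eq:pmu}
|p(\mu\ii)|\le h^{(m+1)/2}\exp\Big(4-\frac{m\epsilon}{4h}\Big).
\end{equation}

Delete the last row and the first column of $T_\delta-\mu\ii I$ and of
$B-\mu\ii I$, and call the results $K_0$ and $K$. (If $m=1$, both determinants
are $1$.) The matrix $K_0$ is unit lower triangular and
$\|K_0-I\|\le1/4+3\delta\le1/2$. Thus $\|K_0^{-1}\|\le2$ and
\[
|\det K|=\big|\det\big(I+K_0^{-1}(K-K_0)\big)\big|\ge(1-2\epsilon)^{m-1}\ge e^{-4m\epsilon}.
\]
By Cramer's rule, the $(1,m)$ entry of $(B-\mu\ii I)^{-1}$ has modulus
$|\det K|/|p(\mu\ii)|$. Hence $\beta(B)\le e^{4m\epsilon}|p(\mu\ii)|$. The claim
follows from \eqref{eq:pmu}, since $4\le1/(4h)$.
\end{proof}

For large $n$ we will embed $T_\delta$ in a larger matrix. The next lemma is
a version of Stewart's argument for perturbed invariant subspaces \cite{Stewart}.

\begin{lemma}\label{lem:block}
Let $M=M_1\oplus M_2$, where $\|M_1\|\le2$ and $M_2$ is either absent or
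invertible with $\|M_2^{-1}\|\le1/4$. If $\|E\|\le1/4$, then there is a matrix $B$
with
\[
\|B-M_1\|\le2\|E\|\qquad\mbox{and}\qquad\beta(M+E)\le\sqrt2\,\beta(B).
\]
\end{lemma}

\begin{proof}
If $M_2$ is absent, take $B=M+E$. Otherwise, partition $E$ in the same way as $M$
and let $\epsilon=\|E\|$. The map
\[
X\mapsto M_2^{-1}\big(X(M_1+E_{11}+E_{12}X)-E_{21}-E_{22}X\big)
\]
sends the ball $\|X\|\le\epsilon$ into itself, because
$3+2\epsilon+\epsilon^2\le4$. By Brouwer's theorem it has a fixed point $X$. Let
$B=M_1+E_{11}+E_{12}X$ and $Y=\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$.
Then $\|B-M_1\|\le2\epsilon$ and $(M+E)Y=YB$. Also
$\|x\|\le\|Yx\|\le\sqrt2\|x\|$ for all $x$. If $M+E$ is not stable, there is
nothing to prove. Otherwise $B$ is stable, and
$\sigma_{\min}(M+E-\mu\ii I)\le\sqrt2\,\sigma_{\min}(B-\mu\ii I)$ for all $\mu\in\R$.
\end{proof}

For $1\le m\le n$ and $0\le\delta\le10^{-3}$, define the $n\times n$ matrix
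\[
G_\delta=\tfrac18\big(T_\delta\oplus(-4I_{n-m})\big).
\]
Combining \eqref{eq:Tlower}, Proposition~\ref{prop:T} and Lemma~\ref{lem:block},
and using $\sqrt2e^4<80$, we have
\begin{equation}\label{eq:G}
\|G_\delta\|\le\tfrac12,\qquad
\beta(G_\delta)\ge\tfrac14\delta^{(m+1)/2},\qquad
\beta(G_\delta+E)\le10\,(\delta+80\|E\|)^{(m+1)/2}.
\end{equation}
The last inequality holds whenever $\delta>0$ and $\delta+80\|E\|\le10^{-3}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\Theta=\Theta_n(b,\hb)$, $\rho=\hb/b$ and $h_1=5\cdot10^{-4}$. It is enough
to find $A$ with $\|A\|\le1$, $\beta(A)=b$ and $d(A,\hb)\ge c\,\Theta$. Indeed, a
shift by $\mu\ii I$ with a suitable real $\mu$ then raises the norm to $1$, and
changes neither $\beta$ nor $d$.

If $4b>h_1$, take $A=-bI$. By \eqref{eq:d} and \eqref{eq:log},
$d(A,\hb)\ge\hb-b\ge b\log\rho\ge\frac14h_1(\log2)\,\Theta$.

From now on let $4b\le h_1$. Let $m$ be the largest integer in $\{1,\dots,n\}$ with
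$(4b)^{2/(m+1)}\le h_1$, and put
\[
\nu=\frac2{m+1},\qquad\delta=(4b)^\nu\le h_1 .
\]
We have $\beta(G_0)=0$, and $\beta(G_\delta)\ge b$ by \eqref{eq:G}. So there is
$\delta'\in(0,\delta]$ such that $G=G_{\delta'}$ has $\beta(G)=b$.

\emph{Step 1: large ratios.} We claim that, with $c_1=h_1/80$,
\begin{equation}\label{eq:step1}
d(G,Rb)\ge c_1\min\{1,\ \delta(R^\nu-1)\}\qquad\mbox{for all }R\ge1600 .
\end{equation}
Let $\epsilon=d(G,Rb)$. If $80\epsilon\ge h_1$, the claim holds. Otherwise,
\eqref{eq:G} gives $\frac14R\delta^{1/\nu}=Rb\le10(\delta+80\epsilon)^{1/\nu}$.
Thus $80\epsilon\ge\delta(u-1)$, where $u=(R/40)^\nu$. The number $v=40^\nu$
satisfies $1<v\le\min\{u,40\}$, so
\[
R^\nu-1=v(u-1)+(v-1)\le41(u-1).
\]
Since $h_1<1/41$, this proves \eqref{eq:step1}.

\emph{Step 2: all ratios.} We claim that some $A$ with $\|A\|\le1$ and
$\beta(A)=b$ satisfies
\begin{equation}\label{eq:step2}
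d(A,\rho b)\ge c_2\min\{1,\ \delta(\rho^\nu-1)\},\qquad c_2=\frac{c_1}{1280\cdot1600}.
\end{equation}
If $\rho\ge1600$, take $A=G$. Otherwise, let $\ell$ be the least integer with
$R=\rho^\ell\ge1600$. Then $R<1600^2$, and by Bernoulli's inequality
\[
\ell\,\delta(\rho^\nu-1)\le\delta(R^\nu-1)\le1600^2h_1=1280 .
\]
Put $\kappa=c_1\delta(\rho^\nu-1)/1280$. Then $\ell\kappa\le c_1<1/2$, and
$d(G,Rb)\ge\ell\kappa$ by \eqref{eq:step1}.

Let $A_0=G$. For $j=0,\dots,\ell-1$, let $A_{j+1}$ be a nearest matrix to $A_j$
with DTI $\rho^{j+1}b$. Since $\beta(A_\ell)=Rb$, the $\ell$ steps have total length
at least $\ell\kappa$. Let $j$ be the first index with $\|A_{j+1}-A_j\|\ge\kappa$.
Then $\|A_j\|\le1/2+j\kappa\le1$ and $\rho^j<1600$. The matrix $A=\rho^{-j}A_j$
therefore satisfies $\|A\|\le1$, $\beta(A)=b$ and
\[
d(A,\rho b)=\rho^{-j}\|A_{j+1}-A_j\|\ge\kappa/1600 .
\]
This proves \eqref{eq:step2}.

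\emph{Step 3: comparison with $\Theta$.} Note that $(2/b)^\nu\ge1/\delta\ge2000$.
If $m=n$, then $\nu=\alpha$ and
\[
\Theta=\frac{\rho^\nu-1}{(2/b)^\nu-1}\le2\delta(\rho^\nu-1).
\]
If $m<n$, then $(4b)^{2/(m+2)}>h_1$ by the choice of $m$, so $\delta\ge h_1^2$.
Since $\nu\log(2/b)\ge1$, inequality \eqref{eq:log} gives
\[
\delta(\rho^\nu-1)\ge h_1^2\,\nu\log\rho\ge h_1^2\,\frac{\log\rho}{\log(2/b)}
\ge h_1^2\,\Theta .
\]
As $\Theta<1$, in both cases \eqref{eq:step2} yields $d(A,\hb)\ge c_2h_1^2\Theta$.
The theorem holds with $c=c_2h_1^2$. \qed

\section{Applications}\label{sec:apps}

\subsection{Defective imaginary eigenvalues}

A backward error much larger than the forward error is not peculiar to the family
\eqref{eq:Tdelta}. It occurs near every matrix on the boundary of the stable set
that has a defective imaginary eigenvalue. The following theorem allows
derogatory eigenvalues.

\begin{theorem}\label{thm:jordan}
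Let $A_*$ have all its eigenvalues in the closed left half-plane, and at least one
on the imaginary axis. Let $m$ be the largest order of a Jordan block of $A_*$ with
an imaginary eigenvalue. Then there are $c_*,C_*,\beta_*>0$, depending on $A_*$,
such that
\[
c_*\hbeta^{\,2/(m+1)}\le d(A_*,\hbeta)\le C_*\hbeta^{\,2/(m+1)}
\qquad\mbox{for }0<\hbeta\le\beta_* .
\]
\end{theorem}

The function $d(\cdot,\hbeta)$ is $1$-Lipschitz. So for every stable $A$ with
$\|A-A_*\|\le\frac12c_*\hbeta^{\,2/(m+1)}$, the number $\hbeta$ overestimates
$\beta(A)$ by less than $\hbeta$, while $\|A\|\,\teta(A,\hbeta)$ has the exact
order $\hbeta^{\,2/(m+1)}$.

For the proof we need an upper bound on the DTI that does not rely on a minor
being nonzero.

\begin{lemma}\label{lem:power}
Let $B\in\C^{k\times k}$ be stable with eigenvalues $\lambda_j=-a_j+\omega_j\ii$.
For every integer $m\ge1$,
\[
\beta(B)\,\|B^{m-1}\|\le(2k)^m\sum_{j=1}^ka_j\,(a_j+|\omega_j|)^{m-1}.
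\]
\end{lemma}

\begin{proof}
Let $\phi(z)=\prod_j(z-\lambda_j)/(z+\overline{\lambda_j})$ and
$g(z)=z^{m-1}(1-\phi(z))^{m+1}$. The function $g$ is analytic on the closed left
half-plane and is $O(|z|^{-2})$ at infinity. By the Cayley--Hamilton theorem
$\phi(B)=0$, so $g(B)=B^{m-1}$. Cauchy's formula and \eqref{eq:sigma} give
\[
\|B^{m-1}\|=\Big\|\frac1{2\pi}\int_\R g(\mu\ii)(\mu\ii I-B)^{-1}d\mu\Big\|
\le\frac1{2\pi\beta(B)}\int_\R|g(\mu\ii)|\,d\mu .
\]
Put $\psi_j(\mu)=a_j/|\mu\ii-\lambda_j|$. At $z=\mu\ii$, the $j$th factor of $\phi$
has modulus $1$ and lies at distance $2\psi_j(\mu)$ from $1$. Hence
$|1-\phi(\mu\ii)|\le2\sum_j\psi_j(\mu)$, and by H\"older's inequality
\[
|g(\mu\ii)|\le2^{m+1}k^m\sum_j\big(|\mu|\psi_j(\mu)\big)^{m-1}\psi_j(\mu)^2 .
\]
The lemma follows from $|\mu|\psi_j(\mu)\le a_j+|\omega_j|$ and
$\int_\R\psi_j^2\,d\mu=\pi a_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jordan}]
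A fixed similarity, positive scaling or imaginary shift of $A_*$ affects only the
constants.

For the upper bound, take $A_*$ in Jordan form. Replace each block $\omega\ii I+N$
that has an imaginary eigenvalue by $\omega\ii I+T_\delta$ of the same order. By
\eqref{eq:Tlower}, the perturbation has norm at most $3\delta$, and for small
$\delta$ the new matrix has DTI at least $2\delta^{(m+1)/2}$. Choose
$\delta=(\hbeta/2)^{2/(m+1)}$.

For the lower bound, shift an imaginary eigenvalue with a Jordan block of order $m$
to zero. Multiply by a large constant and pass to the Jordan form. We may then
assume $A_*=Z\oplus M_2$, where $\|Z\|\le1$, $Z^m=0$, $\|Z^{m-1}\|=1$, and $M_2$ is
as in Lemma~\ref{lem:block}. Let $\epsilon=\|E\|$ be small and $A_*+E$ be stable.
Lemma~\ref{lem:block} gives a stable $B$ with $\|B-Z\|\le2\epsilon$ and
$\beta(A_*+E)\le\sqrt2\beta(B)$. Since $\tr Z=\tr Z^2=0$, the eigenvalues of $B$
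satisfy
\[
\sum_ja_j=-\re\tr B=O(\epsilon),\qquad
\sum_j\omega_j^2=\sum_ja_j^2-\re\tr B^2=O(\epsilon).
\]
Also $\|B^{m-1}\|\ge1/2$ for small $\epsilon$. Lemma~\ref{lem:power} now gives
$\beta(A_*+E)=O(\epsilon^{(m+1)/2})$, uniformly in $E$. This proves the lower bound.
\end{proof}

\subsection{Stopping criteria}

In \cite[Section~5.2]{LSB2}, a \emph{2D-eigentriplet} for the DTI of $A$ consists
of $\mu,\lambda\in\R$ and a unit vector
$x=\left[\begin{smallmatrix}x_1\\x_2\end{smallmatrix}\right]$ with
\begin{equation}\label{eq:2d}
(A-\mu\ii I)x_2=\lambda x_1,\qquad(A-\mu\ii I)^Hx_1=\lambda x_2,\qquad
\operatorname{Im}(x_1^Hx_2)=0 .
\end{equation}
The structure-preserving backward error $\widehat\eta_\beta$ of an approximate
triplet is the least $\|E\|/\|A\|$ for which the triplet is exact for $A+E$. A
small $\widehat\eta_\beta$ clearly cannot certify a triplet that belongs to a
nonglobal minimum of \eqref{eq:sigma}. The next proposition shows that, for
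$n\ge2$, it does not give a comparably small $\teta$ even at the global minimum.

\begin{proposition}\label{prop:triplet}
For all $n\ge1$ and $0<u<1$, there are a stable $A\in\C^{n\times n}$ with
$\|A\|=1$ and a triplet $(\mu_*,\widehat\lambda,x)$ such that $\mu_*$ is a global
minimizer in \eqref{eq:sigma}, $\widehat\lambda=\beta(A)+u$, and
\[
\widehat\eta_\beta(\mu_*,\widehat\lambda,x)\le u,\qquad
\teta(A,\widehat\lambda)\ge\tfrac c4\,u^{2/(n+1)} .
\]
\end{proposition}

\begin{proof}
As $b\to0$, $\Theta_n(b,b+u)\to(u/2)^\alpha\ge u^\alpha/2$. Choose $b\le1-u$ with
$\Theta_n(b,b+u)\ge u^\alpha/4$, and take $A$ from Theorem~\ref{thm:lower} with
$\hb=b+u$. By \cite[Section~5.2]{LSB2}, a global minimizer $\mu_*$ has an exact
triplet $(\mu_*,\beta(A),x)$, and $\|x_1\|^2=\|x_2\|^2=1/2$. The matrix
$E=2u\,x_1x_2^H$ has norm $u$, and $(\mu_*,\beta(A)+u,x)$ satisfies \eqref{eq:2d}
for $A+E$.
\end{proof}

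On the other hand, the optional validation step in \cite{LSB2} does control
$\teta$. It certifies that
$(1-{\tt reltol})\widehat\lambda\le\beta(A)\le\widehat\lambda$. If
$\widehat\lambda\le\|A\|$, then Corollary~\ref{cor:upper} gives
\[
\teta(A,\widehat\lambda)\le\frac{4\,|\log(1-{\tt reltol})|}{\log(2\|A\|/\beta(A))}
\]
in every dimension.

\section{Examples}\label{sec:examples}

The figures below are evaluations of the inequalities proved above. They are not
the output of floating point experiments.

\begin{example}
Let $A=T_\delta$ have order $7$, with $\delta=10^{-4}$. Then $1\le\|A\|\le1.0003$.
By \eqref{eq:Tlower} and Proposition~\ref{prop:T},
$2\cdot10^{-16}\le\beta(A)\le5.5\cdot10^{-15}$. The estimate $\hbeta=10^{-13}$ thus
has a forward error below $10^{-13}$. If $\|E\|\le2.1\cdot10^{-5}$, then
$\beta(A+E)\le e^4(2.05\cdot10^{-4})^4<10^{-13}$. Together with
Corollary~\ref{cor:upper}, this gives
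\[
2\cdot10^{-5}<\teta(A,\hbeta)<2.3\cdot10^{-3}.
\]
The backward error exceeds the forward error by more than eight orders of magnitude.
\end{example}

\begin{example}
Let $A$ be any matrix with $\|A\|=1$ and $\beta(A)=10^{-12}$, and suppose that we
wish to double the DTI. Scaling costs a perturbation of norm $1$. By
Theorem~\ref{thm:upper}, norm $1.2\cdot10^{-6}$ suffices if $n=3$. By
\eqref{eq:log}, norm $0.098$ suffices for every $n$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

We have determined, up to absolute constants, the worst-case backward error of an
estimate $\hbeta\in(\beta(A),\|A\|]$ of the DTI. Together with the formula of Lu,
Su and Bai for underestimates, this shows a marked asymmetry: the backward error
is linear in the forward error on one side, and only H\"older with exponent
$2/(n+1)$ on the other. The constant $c$ from our proof is very small, and the
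best constants in \eqref{eq:main} remain unknown. For an individual matrix,
Algorithm~\ref{alg} gives an upper bound on $\teta$, which need not be close to
its exact value.

\end{document}
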